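# Neural Observers without Peaking: Optimal Overshoot at Any Convergence Rate

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how much a neural observer must overshoot in order to converge at a prescribed exponential rate $\kappa$. On a chain of $n$ integrators, linear gains and finite ReLU or tanh networks overshoot by a factor of at least $\kappa^{n-1-o(1)}$. We show that this peaking is not intrinsic to static output injection. With one fixed monotone, Lipschitz, sector-bounded activation, a network whose size does not depend on $\kappa$ attains every rate globally, with overshoot arbitrarily close to one. We also find the limits of all continuous injections under uncertainty. If an $\ell$-Lipschitz term enters the last equation, the optimal overshoot tends to exactly $\max\{1,\ell\}$. If triangular Lipschitz terms enter from equation $j$ onward, it is $\kappa^{n-j+o(1)}$. For extended state observers, its limit is determined exactly by the required accuracy.

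## I. Introduction

Neural networks (NNs) are increasingly used inside state observers. Chen, Cai, Chen, Xu and Chu [1] replace the gain of a Luenberger or extended state observer by an NN $\pi$ acting on the output error, and certify convergence by a linear matrix inequality (LMI). Wang et al. [2] scale this certificate to large networks. For a linear plant, the estimation error $e=x-\hat x$ obeys $\dot e=\mathbf Ae-\pi(\mathbf Ce)$, and the certificate gives

$$\|e(t)\|\le M\exp(-\kappa t)\,\|e(0)\|. \tag{1}$$

A linear gain already achieves any rate $\kappa$, but it pays with the overshoot $M$. For a single output and $n$ states, $M$ grows at least like $\kappa^{n-1}$. This is the peaking phenomenon, established by Izmailov [3]; see also [4], [5]. It is a principal drawback of high-gain observers [6].

Several remedies are known. Low-power and cascade observers add states and saturations [7], [8], and hybrid observers reset the estimate [9]. Nested sigmoids give bounded corrections and a prescribed finite accuracy [10]. These methods use prior bounds on the plant's signals and bound the transient in terms of them. To our knowledge, none gives (1) globally with $M$ independent of $\kappa$. This suggests a question about the observers of [1]: *can the nonlinearity of the network alone remove peaking, with no extra states, resets, time dependence or prior bounds?*

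We show that it can, and determine when uncertainty brings peaking back. Our injection is a composition of scalar maps, an idea taken from equivalent-control and recursive observer designs [10]–[12]. The new ingredient is the scalar map. It is self-similar and nonmonotone, and its plateaus are aligned with narrow notches of the next map in the composition.

### A. Paper Contribution

**(1)** For every observable linear plant, we construct globally Lipschitz neural observers that satisfy (1) with arbitrary $\kappa$ and fixed $M$. In observer canonical coordinates, every $M>1$ is achievable (Theorem 1 and Corollary 1). Conventional finite networks cannot do this (Proposition 1).

**(2)** For triangular Lipschitz systems, we find the optimal peaking exponent over all continuous injections. It equals the number of equations after the first uncertain one (Theorems 1 and 2). When this number is zero, we find the exact limiting overshoot.

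**(3)** We find the exact limiting overshoot forced by the accuracy of an extended state observer (Theorem 3). We also show that removing peaking must increase noise sensitivity (Proposition 2).

Sections II and III introduce the observer and the problems. Section IV constructs the network, and Section V states the results. The proofs are in the appendices.

### B. Mathematical Notation

We write $\|\cdot\|$ for the $1$-norm and $\|\cdot\|_2$ for the Euclidean norm. The $m\times m$ matrix $A_m$ has ones on the superdiagonal and zeros elsewhere, and $b_m$ is the last basis vector of $\mathbf R^m$. We put $\mathcal G=\{4^k:k\in\mathbf Z\}$ and $s_+=\max\{s,0\}$. For an interval $J$, its length is $|J|$, and $\operatorname{osc}_J e=\sup_{t,t'\in J}\|e(t)-e(t')\|$.

Solutions are absolutely continuous and inputs are measurable. The letter $C$ denotes positive constants that may change from line to line. They never depend on the solution, the rate or the gains.

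## II. Neural Observer

As in [1], a network alternates linear maps with a componentwise activation $\sigma$, has no biases, and may have a linear shortcut. We use the *staircase activation*, defined by

$$\sigma(s)=0\ \ (s\le0),\qquad \sigma(s)=\max\Big\{1,\frac{3s-4}{2}\Big\}\ \ (1\le s\le4),\qquad \sigma(4s)=4\sigma(s). \tag{2}$$

It is nondecreasing, $\tfrac32$-Lipschitz, and lies in the sector $[0,1]$. We call the resulting networks *$\sigma$-networks*. Checking the intervals $[1,2]$ and $[2,4]$ gives

$$s_+=\tfrac23\sigma(s)+\tfrac13\sigma(2s). \tag{3}$$

Hence $\sigma$-networks can also compute the identity, maxima and minima exactly.

**Definition 1.** A continuous injection $\pi$ *achieves* $(M,\kappa)$ for an error system if every solution, on every interval $[0,T]$, satisfies (1).

Our upper bounds are attained by $\sigma$-networks. The lower bounds in Theorems 1–3 hold for all continuous injections.

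## III. Problem Formulation

### A. Neural Observers for Linear Systems

Let $\dot x=\mathbf Ax+\mathbf Bu$, $y=\mathbf Cx$ be observable, with any number of outputs. The observer is $\dot{\hat x}=\mathbf A\hat x+\mathbf Bu+\pi(y-\mathbf C\hat x)$.

**Problem A.1.** Is there one $M$ with which every rate $\kappa$ is achievable?

### B. Neural Observers for Triangular Nonlinear Systems

Fix $2\le j\le n$ and $\ell\ge0$. Consider

$$\dot x_i=x_{i+1}+g_i(t,y)+f_i(t,x_1,\dots,x_i),\qquad y=x_1,\qquad x_{n+1}:=0. \tag{4}$$

Here $f_i=0$ for $i<j$, and $f_i$ is $\ell$-Lipschitz in the state for $i\ge j$. The case $j=2$ is the usual high-gain class, since a nonlinearity in the first equation depends only on $y$.

The observer copies (4), evaluates $g_i$ at the measured output, and adds $\pi_i(y-\hat x_1)$. Its error satisfies

$$\dot e=A_ne-\pi(e_1)+h, \tag{5}$$

$$h_i=0\ \ (i<j),\qquad |h_i|\le\ell\,(|e_1|+\dots+|e_i|)\ \ (i\ge j). \tag{6}$$

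Conversely, every solution of (5)–(6) arises from a linear time-varying $f$ in this class. Let $M^*_{j,\ell}(\kappa)$ be the infimum of those $M$ for which some continuous $\pi$ achieves $(M,\kappa)$ for (5)–(6).

**Problem B.1.** How does $M^*_{j,\ell}(\kappa)$ behave as $\kappa\to\infty$?

### C. Neural Observers for Total Uncertainty

The extended state observer of [1], for a plant of order $n-1\ge1$, has error system (5) with $h=b_nh_n$. Here $h_n$ is the bounded time derivative of the total uncertainty. We say that $\pi$ has *accuracy* $\rho\in(0,1]$ if every such solution on $[0,\infty)$ satisfies

$$\limsup_{t\to\infty}|e_i(t)|\le\rho^{\,n+1-i}\,\|h_n\|_\infty,\qquad i=1,\dots,n.$$

These are the usual high-gain orders. Let $\widehat M_\rho(\kappa)$ be the infimum of those $M$ for which some continuous $\pi$ has accuracy $\rho$ and achieves $(M,\kappa)$ when $h=0$.

**Problem C.1.** How much overshoot does accuracy $\rho$ force?

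## IV. NN Representation of the Injection

### A. A Single NN Mapping

Fix $a\in\mathcal G$ with $a\le1$, and fix $c>0$. For $K\in\mathcal G$ with $K\ge4$, define

$$\begin{aligned}
\chi(s)&=\max\big\{\sigma(s/2),\ \sigma(s)-2K\big(\sigma(s)-\sigma(\sigma(s))\big)\big\},\\
\psi(s)&=\min\big\{K\chi(s),\ as+K^2(s-\sigma(s))\big\},\\
\phi_K(s)&=\psi(s_+)-\psi((-s)_+).
\end{aligned} \tag{7}$$

**Lemma 1.** The map $\phi_K$ is a $\sigma$-network whose size does not depend on $K$, and:

- (i) it is odd and $2K^2$-Lipschitz, and $\phi_K(4s)=4\phi_K(s)$;
- (ii) $\phi_K(1)=a$, and $\phi_K(s)\ge as$ for $s\ge0$;
- (iii) $\phi_K=Kr$ on $[r+3r/K,\ 4r-3r/K]$ for every $r\in\mathcal G$.

Thus $\phi_K$ has high plateaus separated by narrow notches at the points of $\pm\mathcal G$. Its plateau values belong to $\pm\mathcal G$. A scalar state driven by $\phi_K$ either stays near a notch or falls quickly toward zero.

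**Lemma 2.** Let $w\in\mathcal G$, $w\le1/16$, and $K=w^{-2}$. On a compact interval $I$, suppose that

$$\dot y=v-\phi_K(y)+d,\qquad |y|\le1,\qquad |v|\le1/w,\qquad \int_I|d|\le w/2 .$$

Then $I$ splits into at most $2\log_4(1/w)$ consecutive closed intervals $J$, each of one of two kinds.

- A *rest* satisfies $\operatorname{osc}_J y\le14w$.
- A *fall* satisfies $|J|\le5w^2$ and $\phi_K(y)\in\pm\mathcal G$ on $J$. Moreover, $|y(t)-y(t')|\le|y(t')|-|y(t)|+w$ for $t'\le t$ in $J$.

*Proofs.* See Appendix II.

### B. The NN Mapping Vector

Given gains $K_1,K_2,\dots$, define $\pi^{(m)}:\mathbf R\to\mathbf R^m$ by

$$\pi^{(1)}(s)=\phi_{K_1}(s)+cs,\qquad
\pi^{(m)}(s)=\begin{bmatrix}\phi_{K_m}(s)\\ \pi^{(m-1)}(\phi_{K_m}(s))\end{bmatrix}+cs\,b_m. \tag{8}$$

By (3), this is a $\sigma$-network of depth and width $O(m)$. It is odd and commutes with multiplication by $4$. Consequently,

$$\pi^{(m)}(s)=s\,p_m\quad(s\in\pm\mathcal G),\qquad p_m=(a,a^2,\dots,a^m)^\top+c(1+a+\dots+a^{m-1})b_m. \tag{9}$$

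The vector $p_m$ does not depend on the gains. This is what prevents peaking: while one error component falls, the large gains of all later channels are switched off.

Define seminorms $W^{(m)}_1,\dots,W^{(m)}_m$ on $\mathbf R^m$ recursively. For $e=(y,z)\in\mathbf R\times\mathbf R^{m-1}$, put

$$W_1^{(m)}(e)=|y|,\qquad W^{(m)}_{i+1}(e)=W_i^{(m-1)}(z)+W_i^{(m-1)}(p_{m-1})\,|y|. \tag{10}$$

Then $W_i^{(m)}(e)=|e_i|+\sum_{k<i}\omega_{ik}|e_k|$, with weights $\omega_{ik}\ge0$ that do not depend on the gains. As $a\to0$, we have $\omega_{ik}\to0$ for $i<m$ and $\omega_{mk}\to c$.

**Lemma 3.** Fix $m,a,c$, and put $q_m=17\cdot84^{m-1}$. For every sufficiently small $\varepsilon\in\mathcal G$, there are gains for which $\pi^{(m)}$ is $\varepsilon^{-q_m}$-Lipschitz and the following holds. Suppose that, on a compact interval $I$ with $|I|\le1$,

$$\dot e=A_me-\pi^{(m)}(e_1)+b_mu+d,\qquad \|e\|\le1,\quad |u|\le1/\varepsilon,\quad\int_I\|d\|\le\varepsilon^{q_m}. \tag{11}$$

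Then:

- **(A)** $W_i^{(m)}(e(t))\le W_i^{(m)}(e(t'))+\varepsilon$ for all $i$ and all $t'\le t$ in $I$.
- **(B)** $I$ is a union of at most $C\log^m(1/\varepsilon)$ intervals $J$, each with $|J|\le\varepsilon$ or $\operatorname{osc}_Je\le\varepsilon$.
- **(C)** If $|I|\ge\varepsilon$, then for every $t$ in a set of measure at least $\varepsilon^{q_m}$ there is a sign $\varsigma\in\{\pm1\}$ with
$$\varsigma e_i(t)\ge-\varepsilon\ \text{ for all } i,\qquad \varsigma u(t)\ge c\|e(t)\|-\varepsilon .$$

*Proof.* See Appendix II.

Part (A) controls the overshoot. Part (C) says that an appreciable error survives for time $\varepsilon$ only if the input is strong enough to sustain it.

## V. Main Result

### A. Conventional Networks Peak

All our lower bounds rest on one inequality.

**Lemma 4.** Let $n\ge2$, and let a continuous $\pi$ achieve $(M,\kappa)$ for (5) with $h=0$. Suppose that $|\pi_i(s)|\le D_i|\pi_n(s)|$ for all $s>0$ and $i\le n$. Then, for every $t>0$,

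$$\frac1M\le\exp(-\kappa t)+\sum_{i=1}^nD_i\frac{t^{i-1}}{(i-1)!}. \tag{12}$$

*Proof.* See Appendix II.

Up to a logarithm, Izmailov's bound extends to the usual networks.

**Proposition 1.** Let $n\ge2$, and let $\pi$ be continuous, with $\pi(0)=0$ and finite one-sided derivatives at $0$. If $\pi$ achieves $(M,\kappa)$ for (5) with $h=0$, then

$$M(\log2M)^{n-1}\ge\frac{\kappa^{n-1}}{2\cdot9^n}.$$

*Proof.* See Appendix I.

**Remark 1.** Proposition 1 covers finite networks with ReLU, leaky ReLU, tanh or fal activations. Some irregularity at the origin, such as the accumulating breakpoints of (2), is therefore necessary.

The LMI of [1] cannot detect the improvement. It depends on the activation only through its sector, so the constants it certifies also hold for a linear activation in that sector.

### B. Peaking Can Be Removed by Neural Observers

Put $V_i(e)=|e_i|$ for $i<n$, and $V_n(e)=|e_n|+\ell\sum_{i<n}|e_i|$.

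**Theorem 1.** Let $j=n\ge2$, $\ell\ge0$ and $\delta>0$. For every $\kappa\ge1$ there is a $\sigma$-network of depth and width $O(n)$, with Lipschitz constant at most $C\kappa^{q_n}$, such that every solution of (5)–(6) satisfies

$$V_i(e(t))\le\exp(-\kappa t)\big(V_i(e(0))+\delta\|e(0)\|\big),\qquad i=1,\dots,n. \tag{13}$$

Moreover, $M^*_{n,\ell}(\kappa)\le\max\{1,\ell\}$ for every $\kappa$, and

$$\lim_{\kappa\to\infty}M^*_{n,\ell}(\kappa)=\max\{1,\ell\}.$$

*Proof.* See Appendix III.

For $\ell=0$, no component of the error ever exceeds its own initial magnitude by more than $\delta\|e(0)\|$. This also answers Problem A.1.

**Corollary 1.** For every observable pair $(\mathbf C,\mathbf A)$ there is an invertible matrix $S$ with the following property. For all $\kappa,\delta>0$, some $\sigma$-network observer satisfies

$$\|Se(t)\|_2\le(1+\delta)\exp(-\kappa t)\|Se(0)\|_2$$

for all initial errors. Its size does not depend on $\kappa$ or $\delta$.

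*Proof.* By the dual of Brunovský's normal form [13], there are matrices $S,\mathbf L,Q$ such that $S(\mathbf A-\mathbf{LC})S^{-1}$ is block diagonal with blocks $A_{n_k}$, and $Q\mathbf CS^{-1}$ selects the first coordinate of each block. Use $\mathbf L$ as the shortcut. Apply Theorem 1 with $\ell=0$ and tolerance $\delta/n$ to each block, where $n$ is the order of the plant. For blocks of size one, use the linear gain $\kappa$. Taking Euclidean norms in (13) gives the claim. ∎

### C. The Position of the Uncertainty Determines the Peaking Exponent

**Theorem 2.** Let $2\le j<n$ and $\ell>0$. For all sufficiently large $\kappa$,

$$\frac1C\Big(\frac{\kappa}{\log\kappa}\Big)^{n-j}\le M^*_{j,\ell}(\kappa)\le C\big(\kappa\log^{j+1}\kappa\big)^{n-j}.$$

The upper bound is attained by $\sigma$-networks of depth and width $O(n)$.

*Proof.* See Appendix III.

Thus the optimal exponent in Problem B.1 is $n-j$ whenever $\ell>0$, while conventional networks need $n-1$ for every $j$. On the full triangular class, the optimal exponent is $n-2$.

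### D. Accuracy and Noise Set the Remaining Limits

**Theorem 3.** Let $n\ge2$ and $0<\rho\le1$. Then $\widehat M_\rho(\kappa)\le\rho^{1-n}$ for every $\kappa$, and

$$\lim_{\kappa\to\infty}\widehat M_\rho(\kappa)=\rho^{1-n}.$$

*Proof.* See Appendix III.

A high-gain extended state observer uses one parameter for both speed and accuracy. Theorem 3 separates the two: accuracy forces peaking, and speed can then be increased without exceeding this overshoot. There is, however, a cost in noise sensitivity.

**Proposition 2.** Fix $n\ge2$ and $M\ge1$. Let $\pi$ be continuous, and suppose that every solution of $\dot e=A_ne-\pi(e_1+\nu)$ satisfies

$$\|e(t)\|\le M\exp(-\kappa t)\|e(0)\|+G\sup_{[0,t]}|\nu|.$$

Then $G\ge\kappa^n/C$ for all sufficiently large $\kappa$. For every $M>1$, the networks of Theorem 1 satisfy this estimate with $G\le C\kappa^{2q_n}$.

*Proof.* See Appendix I.

For comparison, the linear high-gain observer, which peaks, has $G=O(\kappa^{n-1})$.

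## VI. Conclusion and Future Work

A static Lipschitz injection of the plant's own order can converge arbitrarily fast, globally, with essentially no overshoot. This is an advantage of neural observers that no linear gain can match. Under uncertainty, the unavoidable overshoot depends on where the uncertainty enters and how accurately it must be rejected.

These are existence and optimality results. The exponent $q_n$ is far too large for the construction to serve as a tuning rule, and we report no simulations. We have not determined the optimal noise exponent, which lies between $n$ and $2q_n$, or the logarithmic factor in Theorem 2.

## Appendix I. Proofs of Propositions

Throughout the appendices, put

$$\xi(s)=(s,\pi_1(s),\dots,\pi_{n-1}(s))^\top .$$

Since $A_n\xi(s)-\pi(s)=-b_n\pi_n(s)$, the point $\xi(s)$ is a constant solution of (5) with $h=b_n\pi_n(s)$.

### A. Proposition 1

As $r\downarrow0$, the maps $\pi(rs)/r$ converge locally uniformly to a Lipschitz map $\pi^0$, with $\pi^0(s)=\mathbf ks$ for $s\ge0$. Each rescaled map achieves $(M,\kappa)$. The corresponding solutions are bounded, so by Gronwall's inequality they converge to the solutions for $\pi^0$. Thus $\pi^0$ also achieves $(M,\kappa)$.

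Put $T=\log(2M)/\kappa$. Suppose that $A_n-\mathbf k(1,0,\dots,0)$ has an eigenvalue $\lambda$ with $|\lambda|T\le1/8$. By observability, it has an eigenvector $v$ with $v_1=1$.

For one of $\alpha=\pm\pi/4$, the function $e(t)=\operatorname{Re}(\exp(\lambda t+\mathrm i\alpha)v)$ satisfies $\|e(0)\|\ge\|v\|/2$. Its first component is positive on $[0,T]$, so it is a solution for $\pi^0$ there. Moreover,

$$\|e(T)-e(0)\|\le(\exp(1/8)-1)\|v\|<\|e(0)\|/2 .$$

This contradicts $\|e(T)\|\le\|e(0)\|/2$.

Hence all roots of $\lambda^n+\mathbf k_1\lambda^{n-1}+\dots+\mathbf k_n$ have modulus greater than $1/(8T)$. Vieta's formulas give $|\mathbf k_i|\le\binom ni(8T)^{n-i}|\mathbf k_n|$. Lemma 4, applied to $\pi^0$ with $t=T$, yields $1/(2M)\le9^nT^{n-1}$. ∎

### B. Proposition 2

Take $\kappa$ large enough that $T=\log(2M)/\kappa\le1$. For $s>0$, put $P=\pi_n(s)$ and

$$e_i(t)=\xi_i(s)-\frac{Pt^{n+1-i}}{(n+1-i)!},\qquad \nu(t)=\frac{Pt^n}{n!}.$$

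Then $e_1+\nu\equiv s$, and $e$ is a solution. At time $T$, the assumed estimate gives

$$\|\xi(s)\|-2T|P|\le\tfrac12\|\xi(s)\|+GT^n|P| .$$

Lemma 4 therefore applies with $D_i=4T+2GT^n$ for $i<n$ and $D_n=1$. Taking $t=T$ gives $1/(2M)\le13T+6GT^n$, which proves the lower bound.

The upper bound is Step 3 in the proof of Theorem 1. ∎

## Appendix II. Proofs of Lemmas

### A. Lemma 1

The network representation follows from (3) and (7). Oddness and the scaling identity are immediate, so it suffices to work on $[1,4]$. There,

$$\sigma(s)=\max\{1,4-\tfrac32(4-s)\},\qquad\sigma(\sigma(s))=\max\{1,4-\tfrac94(4-s)\}.$$

Also $\sigma(s/2)\le1$, with equality on $[2,4]$. Checking $[1,2]$, $[2,8/3]$ and $[8/3,4]$ gives

$$\chi(s)=\max\{1,\ 4-\tfrac32(K+1)(4-s)\},\qquad s-\sigma(s)=\min\{s-1,\ (4-s)/2\}.$$

Both terms defining $\psi$ are $2K^2$-Lipschitz and at least $as$, and $\psi(1)=a$. On $[1+3/K,4-3/K]$, we have $\chi=1$ and $K^2(s-\sigma(s))\ge K$, so $\psi=K$. ∎

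### B. Lemma 2

For $r\in\mathcal G$ with $4w\le r\le1/4$, put $P_r=[r+2w,4r-2w]$. If $|y|\in[r+w,4r-w]$, then Lemma 1(iii) gives $\phi_K(y)=Kr\operatorname{sgn}y$. Since $Kr\ge4/w$, in this range

$$\frac{\mathrm d}{\mathrm dt}|y|\le-\frac34Kr+|d|. \tag{14}$$

Integrating (14) over an upward excursion within $[\lambda,\lambda+w]$ shows that

$$|y(t')|\le\lambda\in P_r\quad\Longrightarrow\quad|y(t)|\le\lambda+w/2\ \text{ for all }t\ge t'. \tag{15}$$

The endpoints of the $P_r$ cut $[0,1]$ into fewer than $2\log_4(1/w)$ closed intervals. These are the $P_r$, the gaps $[r-2w,r+2w]$ between them, and the end intervals $[0,6w]$ and $[1-2w,1]$.

The running minimum $\mu(t)=\min_{t'\le t}|y(t')|$ is continuous and nonincreasing. It therefore visits these intervals consecutively, and we split $I$ accordingly.

If $\mu$ lies in a gap, (15) gives $|y|\in[r-2w,r+3w]$, and $y$ has constant sign. If $\mu\in[1-2w,1]$, then $|y|$ lies in the same interval. If $\mu\le6w$, then (15) gives $|y|\le7w$. All these pieces are rests.

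If $\mu\in P_r$, then (15) gives $\mu\le|y|\le\mu+w/2$. Thus $y$ has constant sign, $\phi_K(y)=\pm Kr\in\pm\mathcal G$, and (14) holds throughout the piece. Its length is at most

$$\frac{3r+w/2}{3Kr/4}\le5w^2 .$$

Finally, $|y(t)|\le|y(t')|+w/2$ for $t'\le t$ in the piece. Together with the constant sign, this gives the last inequality required of a fall. ∎

### C. Lemma 3

We use induction on $m$. Constants may depend on $m,a,c$, and all estimates are for sufficiently small $\varepsilon$.

**Step 1: the case $m=1$.** Put $w=\varepsilon^4$ and $K_1=w^{-2}$. The Lipschitz constant is at most $2\varepsilon^{-16}+c\le\varepsilon^{-17}$.

Apply Lemma 2 with $y=e_1$ and $v=u-cy$. There are $O(\log(1/\varepsilon))$ pieces, and $|y|$ increases by at most $14w$ on each. This proves (A), and the same pieces prove (B).

If $|I|\ge\varepsilon$, the longest piece $J$ has length at least $\varepsilon^2$, so it is a rest. If $y$ vanishes somewhere on $J$, then $|y|\le14w$ on $J$. In that case (C) holds throughout $J$, with $\varsigma$ chosen so that $\varsigma u(t)\ge0$.

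Otherwise, let $\varsigma$ be the sign of $y$ on $J$. Since $\varsigma\phi_{K_1}(y)\ge0$,

$$\int_J(\varsigma u-c|y|)\ge\int_J\varsigma(\dot y-d)\ge-15w .$$

Let $E\subset J$ be the set where $\varsigma u-c|y|\ge-\varepsilon$. This function is at most $1/\varepsilon$, so

$$|E|/\varepsilon-\varepsilon(|J|-|E|)\ge-15\varepsilon^4 .$$

Hence $|E|\ge\varepsilon^5$, which proves (C).

**Step 2: parameters for $m\ge2$.** Put $\tilde\varepsilon=\varepsilon^2$ and $L=\tilde\varepsilon^{-q_{m-1}}$. Let $\tilde\pi=\pi^{(m-1)}$ be the $L$-Lipschitz injection that the induction hypothesis supplies for $\tilde\varepsilon$. Choose

$$w=L^{-10},\qquad K_m=w^{-2},\qquad\phi=\phi_{K_m}.$$

The Lipschitz constant of $\pi^{(m)}$ is at most $2L^{40}(1+L)+c\le L^{42}=\varepsilon^{-q_m}$.

Write $e=(y,z)$, $v=z_1$, $d=(d_1,\tilde d)$ and $\tilde u=u-cy$. Then $|\tilde u|\le1/\tilde\varepsilon\le L$, and (11) becomes

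$$\dot y=v-\phi(y)+d_1,\qquad\dot z=A_{m-1}z-\tilde\pi(\phi(y))+b_{m-1}\tilde u+\tilde d. \tag{16}$$

Lemma 2 splits $I$ into $O(\log(1/\varepsilon))$ rests and falls.

**Step 3: on a rest, $z$ satisfies the induction hypothesis.** Let $J$ be a rest, let $y_0$ be the value of $y$ at its left endpoint, and put $g=v-\phi(y)$. By (16),

$$|\dot v|\le3L+L|g|+\|d\|.$$

Consider the $C^1$ function

$$F(y,v)=\int_{y_0}^y\tanh\frac{v-\phi(s)}{\sqrt w}\,\mathrm ds .$$

Along $J$, we have $|F|\le14w$ and $|\partial_vF|\le14\sqrt w$, and

$$\frac{\mathrm dF}{\mathrm dt}=(g+d_1)\tanh\frac g{\sqrt w}+\dot v\,\partial_vF .$$

Since $s\tanh s\ge|s|-1$, integration gives

$$\int_J|g|\le\sqrt w+15w+14\sqrt w\Big(3L+w+L\int_J|g|\Big).$$

As $\sqrt w=L^{-5}$, it follows that

$$\int_J|g|\le CL^{-4}\le L^{-3}. \tag{17}$$

On $J$, the vector $z$ solves (11) in dimension $m-1$, with input $\tilde u$ and perturbation $\tilde d+\tilde\pi(v)-\tilde\pi(\phi(y))$. By (17), the norm of this perturbation has integral at most $w+L^{-2}\le L^{-1}=\tilde\varepsilon^{\,q_{m-1}}$. Thus (A)–(C) hold for $z$ on $J$, with $\tilde\varepsilon$ and $\tilde u$.

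**Step 4: on a fall, the large terms cancel.** By (9), $\tilde\pi(\phi(y))=p_{m-1}\phi(y)$ on a fall. Hence

$$\frac{\mathrm d}{\mathrm dt}(z-p_{m-1}y)=A_{m-1}z+b_{m-1}\tilde u+\tilde d-p_{m-1}(v+d_1).$$

The norm of the right side has integral at most $C(Lw^2+w)\le Cw$ over the fall. Let $W=W_i^{(m-1)}$. For $t'\le t$ in the fall, Lemma 2 gives

$$\begin{aligned}W(z(t))&\le W(z(t'))+W(p_{m-1})\,|y(t)-y(t')|+Cw\\&\le W(z(t'))+W(p_{m-1})\big(|y(t')|-|y(t)|\big)+Cw .\end{aligned}$$

Also $|y(t)|\le|y(t')|+w$. By (10), every $W_i^{(m)}$ increases by at most $Cw$ on a fall.

**Step 5: conclusion.** By Step 3, every $W_i^{(m)}$ increases by at most $\tilde\varepsilon+Cw$ on a rest. The total increase is therefore at most $C\varepsilon^2\log(1/\varepsilon)\le\varepsilon$, which proves (A).

Subdividing each rest according to (B) for $z$ proves (B) for $e$.

If $|I|\ge\varepsilon$, the longest piece has length at least $\tilde\varepsilon$ and is a rest. On this rest, (C) holds for $z$ on a set of measure at least $1/L$. By (17), the set where $|g|>\tilde\varepsilon$ has measure at most $L^{-2}$. Removing it leaves measure at least $1/(2L)\ge\varepsilon^{q_m}$.

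At each remaining time, $\varsigma\phi(y)\ge\varsigma v-\tilde\varepsilon\ge-2\tilde\varepsilon$. Lemma 1(ii) then gives $\varsigma y\ge-2\tilde\varepsilon/a\ge-\varepsilon$. Finally,

$$\varsigma u=\varsigma\tilde u+c\varsigma y\ge c\|z\|+c|y|-(1+4c/a)\tilde\varepsilon\ge c\|e\|-\varepsilon .$$

This proves (C). ∎

### D. Lemma 4

The function $\pi_n$ has no positive zero $s$, since $\xi(s)$ would then be a nonzero equilibrium. So $\pi_n$ has constant sign on $(0,\infty)$.

Take a solution starting from $(1,0,\dots,0)^\top$. It exists for all time by Peano's theorem and (1). Let $t'$ be the first zero of $e_1$ in $[0,t]$, or $t'=t$ if there is none. Then

$$e_1(t')\le M\exp(-\kappa t),\qquad\int_0^{t'}|\pi_n(e_1)|=|e_n(t')|\le M .$$

Variation of constants gives

$$1=e_1(t')+\sum_{i=1}^n\int_0^{t'}\frac{(t'-\tau)^{i-1}}{(i-1)!}\,\pi_i(e_1(\tau))\,\mathrm d\tau ,$$

and (12) follows. ∎

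## Appendix III. Proofs of Theorems

### A. Theorem 1

Put $c=\ell+\delta/4$ and write $W_i=W_i^{(n)}$. Choose $a$ small enough that

$$V_i(e)\le W_i(e)\le V_i(e)+\tfrac\delta2\|e\|.$$

Choose $C_0\ge1$ with $\|e\|\le\sum_iW_i(e)\le C_0\|e\|$. Let $\pi=\pi^{(n)}$ be given by Lemma 3, with $\varepsilon$ to be fixed in Step 2.

**Step 1: one short interval.** We allow measurement noise $\nu$, as in Proposition 2. Let $R>0$ satisfy $R\ge\|e(0)\|+\varepsilon^{-2q_n}\|\nu\|_\infty$. We claim that

$$W_i(e(t))\le W_i(e(0))+C\varepsilon R\quad(0\le t\le\varepsilon),\qquad\|e(\varepsilon)\|\le C\varepsilon R. \tag{18}$$

The system is invariant under multiplying $(e,h,\nu)$ by a power of $4$. We may therefore assume that $1/(8C_0)<R\le1/(2C_0)$. The perturbation $d=\pi(e_1)-\pi(e_1+\nu)$ then satisfies $\|d\|\le\varepsilon^{q_n}$.

As long as $\|e\|\le1$, Lemma 3 applies with $u=h_n$, and (A) gives $\|e\|\le\frac12+n\varepsilon<1$. By continuity, the lemma applies on all of $[0,\varepsilon]$. This proves the first inequality in (18).

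By (C) and $|h_n|\le\ell\|e\|$, there is a time $t_1\le\varepsilon$ with $\|e(t_1)\|\le\varepsilon/(c-\ell)$. Applying (A) from $t_1$ proves the second inequality.

**Step 2: iteration.** Let $\nu=0$. Choose $\varepsilon\in\mathcal G\cap(\theta/(4\kappa),\theta/\kappa]$, where $\theta>0$ is small and does not depend on $\kappa$. The Lipschitz constant of $\pi$ is then at most $C\kappa^{q_n}$.

For $t\le\varepsilon$, (18) gives

$$\exp(\kappa t)V_i(e(t))\le\exp(\theta)\big(V_i(e(0))+(\delta/2+C\theta)\|e(0)\|\big).$$

For $k\varepsilon\le t\le(k+1)\varepsilon$ with $k\ge1$, repeated use of (18) gives

$$\exp(\kappa t)V_i(e(t))\le C\exp((k+1)\theta)\,(C\theta)^k\|e(0)\| .$$

For small $\theta$, these two bounds imply (13).

If $\ell\ge1$, then $\|e\|\le V_n(e)\le\ell\|e\|$. If $\ell\le1$, then $\|e\|=V_n(e)+(1-\ell)\sum_{i<n}V_i(e)$. In both cases, (13) gives (1) with $M=\max\{1,\ell\}+n\delta$. Since $\delta$ is arbitrary, $M^*_{n,\ell}(\kappa)\le\max\{1,\ell\}$.

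**Step 3: noise.** Put $N=\varepsilon^{-2q_n}\|\nu\|_\infty$. Since $C\varepsilon\le\frac12$, (18) gives

$$\|e(k\varepsilon)\|\le(C\varepsilon)^k\|e(0)\|+N .$$

The bounds of Step 2 on $V_i(e(t))$ therefore acquire only an additive term $CN$. This proves the upper bound in Proposition 2.

**Step 4: optimality.** Always $M\ge1$, so let $\ell>0$ and suppose that $\pi$ achieves $(M,\kappa)$. For $s>0$, the constant solution $\xi(s)$ must violate (6). Thus $|\pi_n(s)|>\ell\|\xi(s)\|$.

Lemma 4, with $D_i=1/\ell$ for $i<n$ and $D_n=1$, gives

$$1/M\le\exp(-\kappa t)+\exp(t)/\ell+t^{n-1}.$$

For $t=\kappa^{-1/2}$, the right side tends to $1/\ell$ as $\kappa\to\infty$. ∎

### B. Theorem 2

**Step 1: the lower bound.** Suppose that $\pi$ achieves $(M,\kappa)$. We may assume $M\le\kappa^n$.

Choose $\beta\ge1$ such that $\|p(0)\|\le\beta\max_{[1/2,1]}\|p\|$ for all $\mathbf R^n$-valued polynomials $p$ of degree at most $n$. Put

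$$T=\frac{2\log(2\beta M)}{\kappa}\le\frac{C\log\kappa}{\kappa}\le1 .$$

By (1), every solution satisfies $\|e(t)\|\le\|e(0)\|/(2\beta)$ on $[T/2,T]$. So no polynomial of degree at most $n$ with nonzero initial value solves (5)–(6) on $[0,T]$.

Fix $s>0$ and $k\in\{j,\dots,n\}$. Put $P=\pi_n(s)$ and

$$e_i(t)=\xi_i(s)\quad(i\le k),\qquad e_i(t)=\xi_i(s)-\frac{Pt^{n+1-i}}{(n+1-i)!}\quad(i>k).$$

This polynomial solves (5) with $h_k=Pt^{n-k}/(n-k)!$ and all other $h_i$ zero. It must violate (6), so

$$\ell\sum_{i\le k}|\xi_i(s)|<|P|\,T^{n-k}.$$

For $i<n$, take $k=\max\{j,i+1\}$. Then Lemma 4 applies with $D_i=T^{n-k}/\ell$ and $D_n=1$. Since $j\ge2$, each $D_iT^{i-1}$ is at most $CT^{n-j}$. Taking $t=T$ in (12) gives $1/(2M)\le CT^{n-j}$, as required.

**Step 2: a linear tail.** Choose $\mathbf k\in\mathbf R^{n-j}$ so that $H=A_{n-j}-\mathbf k(1,0,\dots,0)$ is Hurwitz. For a large $\lambda\in\mathcal G$, use the injection

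$$(\pi_1,\dots,\pi_j)^\top=\pi^{(j)},\qquad\pi_{j+i}=\mathbf k_i\lambda^i\pi_j .$$

Put $x=(e_1,\dots,e_j)$ and $z_i=\lambda^{-i}e_{j+i}$. Then $x$ solves the differential equation in (11) with $m=j$, $u=\lambda z_1+h_j$ and $d=0$. Substituting $\pi_j=u-\dot e_j$ into the remaining equations gives

$$\dot z=\lambda Hz+\mathbf k\dot e_j+\Delta,\qquad\|\Delta\|\le C(\|x\|+\|z\|).$$

For fixed $t'$, the variable $\zeta=z-\mathbf k(e_j-e_j(t'))$ satisfies

$$\dot\zeta=\lambda H\zeta+\lambda H\mathbf k(e_j-e_j(t'))+\Delta .$$

Apply a quadratic Lyapunov function for $H$, absorbing the $\zeta$-dependent part of $\Delta$ for large $\lambda$. For $t'\le t$, this gives

$$\|z(t)\|\le C_1\Big(\exp(-\gamma\lambda(t-t'))\|z(t')\|+\operatorname{osc}_{[t',t]}e_j+\lambda^{-1}\max_{[t',t]}\|x\|\Big). \tag{19}$$

The constants $C_1,\gamma>0$ do not depend on $\lambda$ or on $\pi^{(j)}$. We may therefore choose $\pi^{(j)}$ from Lemma 3 with

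$$a=1,\qquad c=C_1+\ell+1,\qquad\varepsilon=\lambda^{-2}.$$

**Step 3: contraction.** Put $\|e\|_\lambda=\|x\|+\|z\|$, and define $C_0$ as before, in dimension $j$. Let $R>0$ satisfy $R\ge\|e(0)\|_\lambda$. By scaling, assume that $1/(8C_0)<R\le1/(2C_0)$.

While $\|x\|\le1$, (19) gives $\|z\|\le4C_1$, and hence $|u|\le1/\varepsilon$. Part (A) then gives $\|x\|\le\frac12+j\varepsilon$. By continuity, these bounds hold on $[0,1]$.

Put $\tau=2\log\lambda/(\gamma\lambda)$ and $T=C_2\lambda^{-1}\log^{j+1}\lambda\le1$, with $C_2$ large. By (B), $[0,T]$ contains an interval $[t',t'+2\tau]$ on which $x$ oscillates by at most $\varepsilon$. On its second half, (19) gives

$$\lambda\|z\|\le C_1\|x\|+C/\lambda,\qquad\text{so}\qquad|u|\le(c-1)\|x\|+C/\lambda .$$

Apply (C) on this second half. It gives a time $t_1$ with $\|x(t_1)\|\le C/\lambda$, and therefore $\|e(t_1)\|_\lambda\le C/\lambda$. By (A) and (19), a bound of the same order holds at time $T$.

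Undoing the scaling, we obtain

$$\|e(t)\|_\lambda\le C\|e(0)\|_\lambda\quad(t\le T),\qquad\|e(T)\|_\lambda\le(C/\lambda)\|e(0)\|_\lambda .$$

For large $\lambda$, iteration gives $\|e(t)\|_\lambda\le C\exp(-t/T)\|e(0)\|_\lambda$. Since $\|e\|_\lambda\le\|e\|\le\lambda^{n-j}\|e\|_\lambda$, the injection achieves $(C\lambda^{n-j},1/T)$. Taking $\lambda$ of order $\kappa\log^{j+1}\kappa$, with a large enough constant, makes $1/T\ge\kappa$. ∎

### C. Theorem 3

For the upper bound, take $\pi$ from Theorem 1 with $\ell=1$, so that $V_n=\|\cdot\|$. Consider $\dot\eta=A_n\eta-\pi(\eta_1)+b_nu$ with bounded $u$. Estimate (13) applies on every interval where $\|\eta\|\ge\|u\|_\infty$. Therefore

$$\|\eta(t)\|\le(1+\delta)\max\big\{\exp(-\kappa t)\|\eta(0)\|,\ \|u\|_\infty\big\}. \tag{20}$$

Put $r=\rho/(1+\delta)$. Following the scaling in [1], use the injection $r^{n-1-i}\pi_i(r^{1-n}s)$ in channel $i$. Then $\eta_i(t)=r^{i-n}e_i(rt)$ solves the equation above with $u(t)=rh_n(rt)$. By (20),

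$$\limsup_{t\to\infty}|e_i(t)|\le(1+\delta)r^{n+1-i}\|h_n\|_\infty\le\rho^{n+1-i}\|h_n\|_\infty .$$

When $h=0$, (20) gives rate $\kappa/r\ge\kappa$ and overshoot $(1+\delta)r^{1-n}$. Letting $\delta\to0$ proves $\widehat M_\rho(\kappa)\le\rho^{1-n}$.

For the lower bound, apply the accuracy requirement to the constant solution $\xi(s)$ with $h_n=\pi_n(s)$. It gives $|\pi_i(s)|\le\rho^{n-i}|\pi_n(s)|$. By Lemma 4,

$$1/M\le\exp(-\kappa t)+\rho^{n-1}\exp(t/\rho).$$

Taking $t=\kappa^{-1/2}$ and letting $\kappa\to\infty$ gives the limit. ∎
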